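# Characterizing the Objectives That Admit a Discounted Bellman Equation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hamilton-Jacobi safety analysis became accessible to reinforcement learning when its Bellman equation was perturbed into a contraction whose fixed point recovers the safety value as the discount is annealed. The same device has since been worked out for other objectives, one at a time. Here we determine all objectives for which it exists. On finite systems with control and disturbance, an objective can be discounted if and only if it obeys a monotone nonexpansive recursion and no rewiring of a collection of cycles strictly improves every state. We then classify the level-set objectives of reachability analysis: the discountable ones are exactly the reach-avoid problems with a long-run frequency condition. One explicit Bellman equation solves them all, with an effective horizon within a factor of 32 of the best possible. If convergence is required on every continuous-state system, only safety-type and reach-avoid problems remain. We also classify the objectives that can be discounted under stochastic dynamics, and the expected minimum margin is not among them.**

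## I. Introduction

Temporal-difference learning owes its basic convergence guarantees to the contraction property of the discounted Bellman operator. Many control specifications, however, are not discounted sums. For safety, where the payoff is the smallest value of a margin $l$ along the trajectory, Fisac et al. [1], building on [2], proposed the equation

$$V(x)=(1-\gamma)l(x)+\gamma\min\Big\{l(x),\max_u V\big(f(x,u)\big)\Big\}. \tag{1}$$

It is a contraction, so Q-learning solves it, and its solution tends to the safety value as $\gamma\to1$.

This construction was extended to reach-avoid problems in [3]. Richer tasks have been treated by composing several value functions or augmenting the state [4–6]. Average rewards [7], parity conditions [8] and priority mean payoffs [9] are also known to be limits of discounted problems. Each of these results supplies a backup for a particular objective. They leave open the question that (1) raises: *for which objectives does such an equation exist?*

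The available general results answer different questions. Work on non-cumulative objectives gives conditions under which a recursion yields a Bellman equation or a contraction [10–12]. The closest result is Kozachinskiy's characterization of the payoffs that are continuous in the product topology and have optimal feedback strategies: they are generated by a single nonlinear contraction [13]. Continuity excludes safety, reachability and every nonconstant long-run criterion, which are the objectives that need annealing. Theiler and Kantaros [14] establish limits on what one fixed contraction can certify about safety.

We answer the question with two conditions on the objective (Theorem 1). The first is familiar, combining prefix monotonicity [13] with the "time perspective" of recursive utility [15]. The second says that one cannot cut up a collection of periodic trajectories and reassemble the same steps so that every step gains value. The two are necessary and sufficient, and the largest gain from such a rewiring determines the best achievable error exactly. We then obtain explicit classifications for long-run objectives, level-set objectives, continuous state spaces and stochastic systems (Theorems 2–6).

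The results concern equations of the same kind as (1): one scalar value per state and a one-step backup, chosen without knowledge of the dynamics. When an objective fails our conditions, no redesign of such a backup can recover it, and additional state or additional value functions are needed.

## II. Background

### A. Systems and objectives

Let $C$ be a separable metric space of *labels*, such as margins or rewards. A *finite system* has finite sets $X,U,D$, dynamics $x^+=f(x,u,d)$, and a label $c(x,u,d)\in C$ on each transition. The control chooses $u$, and then the disturbance chooses $d$. The system is *autonomous* if neither has a choice.

Under deterministic finite-memory strategies, the labels form a *lasso* $\alpha=pq^\omega$: a finite word $p$ followed by a period $q$ repeated forever. Its *size* is at most $N$ if it can be written with $|p|+|q|\le N$. Feedback strategies on $N$ states generate lassos of size at most $N$, and each such lasso is generated by an autonomous system with at most $N$ states.

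An *objective* is a real function $J$ on lassos. We assume only that $J(pq^\omega)$ is continuous in the letters of $p$ and $q$ when their lengths are fixed, which is vacuous for finite $C$. The *value* $V(x)$ is $\sup\inf J$ over finite-memory control and disturbance strategies.

### B. Discounted Bellman equations

A *backup* is a family of maps $g_c:\mathbb R\to\mathbb R$, $c\in C$, with a common Lipschitz constant $\gamma<1$. We call $1/(1-\gamma)$ its *effective horizon*. The maps need not be monotone. The equation

$$V_g(x)=\max_u\min_d\; g_{c(x,u,d)}\big(V_g(f(x,u,d))\big) \tag{2}$$

has a unique solution, because its right side is a contraction in the supremum norm. Equation (1) is the case $g_l(v)=(1-\gamma)l+\gamma\min\{l,v\}$.

For a label sequence $\alpha=c_0c_1\ldots$, write $J_g(\alpha)=\lim_t g_{c_0}\circ\cdots\circ g_{c_t}(0)$. This is the solution of (2) along $\alpha$, and $J_g(c\alpha)=g_c(J_g(\alpha))$.

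**Definition 1.** An objective is *discountable* if there is a sequence of backups $g^k$ such that $V_{g^k}\to V$ on every finite system.

### C. Reinforcement learning

Asynchronous stochastic approximation for a supremum-norm contraction converges almost surely to its fixed point, provided each entry has step sizes with $\sum\eta=\infty$ and $\sum\eta^2<\infty$, and the noise is conditionally centered with variance $O(1+\|Q\|_\infty^2)$ [16]. Hence Q-learning with target $g_c(\max_{u'}\min_{d'}Q(x^+,u',d'))$ solves (2) for any backup. A discountable objective can therefore be learned to any accuracy without a model.

## III. The Discountable Objectives

Our starting point is a conservation law. Let $I$ be a finite set with labels $c_i$. Each permutation $\sigma$ of $I$ defines an autonomous system in which $i$ emits $c_i$ and moves to $\sigma i$. Write $V_\sigma$ for its value and $\hat V_\sigma$ for the solution of (2).

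For any backup, the displacement $\psi_c(v)=g_c(v)-v$ is strictly decreasing, and

$$\sum_i\psi_{c_i}\big(\hat V_\sigma(\sigma i)\big)=\sum_i\hat V_\sigma(i)-\sum_i\hat V_\sigma(\sigma i)=0.$$

Comparing two permutations $\sigma$ and $\tau$ gives

$$\hat V_\sigma(\sigma i)\le\hat V_\tau(\tau i)\quad\text{for some }i. \tag{3}$$

This suggests measuring the largest uniform gain from rewiring,

$$\Delta(J)=\sup_{I,(c_i),\sigma,\tau}\ \min_{i\in I}\big(V_\sigma(i)-V_\tau(i)\big)\ \ge 0,$$

and imposing two conditions.

**(A) Nonexpansive recursion.** If $J(\alpha)\ge J(\beta)$, then $0\le J(c\alpha)-J(c\beta)\le J(\alpha)-J(\beta)$ for every label $c$.

**(B) No free rewiring.** $\Delta(J)=0$.

Safety satisfies (B) because the state with the smallest margin has the same value under every permutation. Discounted and average rewards satisfy it because $\sum_iV_\sigma(i)$ does not depend on $\sigma$.

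We need two lemmas. The first reduces the problem to single trajectories.

**Lemma 1.** *(From lassos to systems) Let $g^k$ be nondecreasing backups with $\limsup_k|J_{g^k}(\alpha)-J(\alpha)|\le\varepsilon$ for every lasso. Then $\limsup_k\|V_{g^k}-V\|_\infty\le\varepsilon$ on every finite system. If $\varepsilon=0$, then for all large $k$ every greedy pair of feedback strategies in (2) is a saddle point for $J$.*

*Proof:* Under a greedy control, $V_g(x_t)\le g_{c_t}(V_g(x_{t+1}))$. Iterating with nondecreasing $g$ shows that every resulting trajectory has $J_g\ge V_g(x_0)$. A greedy disturbance likewise ensures $J_g\le V_g(x_0)$.

There are finitely many feedback pairs. Take a subsequence along which one pair is greedy. Then $V_{g^k}(x_0)$ is the value of a fixed lasso, so it is bounded. Let $L$ be any of its limit points. Against all finite-memory opponents, this control ensures $J\ge L-\varepsilon$ and this disturbance ensures $J\le L+\varepsilon$. Thus $|V(x_0)-L|\le\varepsilon$. If $\varepsilon=0$, every pair that is greedy infinitely often is a saddle point. □

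The second lemma produces the perturbation that will serve as a discount. It uses linear duality in the way Scott [17] derived numerical representations from cancellation axioms. Call a family $(e_c)$ a *drift* if its members are uniformly Lipschitz functions on $\mathbb R$ with slopes at most some $-\kappa<0$.

**Lemma 2.** *(Drift or rewiring) Let $\mu_1,\dots,\mu_m$ be nonzero, nonnegative, finitely supported measures on $C\times\mathbb R$, and let $\delta>0$. At least one of the following holds.*

*(i) Some drift satisfies, for every $j$,*

$$\int e_c(y-\delta)\,d\mu_j(c,y)>0>\int e_c(y+\delta)\,d\mu_j(c,y). \tag{4}$$

*(ii) Two nonzero nonnegative combinations $\mu^+=\sum s_j\mu_j$ and $\mu^-=\sum t_j\mu_j$ have a coupling that pairs each $(c,y)$ of $\mu^+$ only with points $(c,y')$ of $\mu^-$ having the same label and $y\ge y'+2\delta$.*

*If the $\mu_j$ are integer-valued, the coefficients in (ii) can be integers and the coupling a bijection between unit masses.*

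*Proof:* Let $Z$ be the finite set of numbers $y\pm\delta$ that occur. Look for a solution of (4) of the form

$$e_c(v)=b_c+\sum_{z\in Z}a_{c,z}\mathbf 1[v\le z],\qquad a_{c,z}\ge0.$$

If one exists, interpolate its values on $Z$ linearly, extend by constants, and subtract $\kappa v$ for a small $\kappa>0$. This gives (i).

Otherwise, Farkas' lemma gives $s_j,t_j\ge0$, not all zero, such that

$$\int e_c(y-\delta)\,d\mu^+\le\int e_c(y+\delta)\,d\mu^-$$

for all $e$ of this form. The free coefficients $b_c$ show that $\mu^+$ and $\mu^-$ give each label the same mass. The coefficients $a_{c,z}$ show that, within each label, $\mu^+\{y-\delta\le z\}\le\mu^-\{y+\delta\le z\}$ for all $z$. Matching the masses of each label in increasing order gives (ii). For integer measures the linear system is rational, so $s_j,t_j$ can be scaled to integers. □

**Theorem 1.** *(Characterization) An objective is discountable if and only if it satisfies (A) and (B). The backups can then be chosen nondecreasing, and on each finite system their greedy policies are optimal for all large $k$. More generally, under (A),*

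$$\inf_{(g^k)}\ \sup_{\text{finite systems}}\ \limsup_{k\to\infty}\|V_{g^k}-V\|_\infty=\tfrac12\Delta(J). \tag{5}$$

*Proof:*

*Step 1: (A) is necessary.* Passing to the limit in the contraction inequality gives $|J(c\alpha)-J(c\beta)|\le|J(\alpha)-J(\beta)|$. For the sign, suppose $J(\alpha)>J(\beta)$. Consider the system that emits $c$ and then lets the control choose once between $\alpha$ and $\beta$. For large $k$, the solution of (2) at its initial state is $J_{g^k}(c\alpha)$, which tends to $J(c\alpha)$. The true value is $\max\{J(c\alpha),J(c\beta)\}$. Hence $J(c\alpha)\ge J(c\beta)$.

*Step 2: the lower bound in (5).* Assume (A), and suppose $V_\sigma-V_\tau\ge s>0$ everywhere. By (A), $V_\sigma(\sigma i)-V_\tau(\tau i)\ge s$ for all $i$. By (3), every backup has error at least $s/2$ on the disjoint union of these two systems. In particular, (B) is necessary.

*Step 3: a drift exists.* Assume (A) and fix $\delta>\Delta(J)/2$. Let $\Lambda$ be a finite set of lassos of size at most $N$. For $\alpha=c_0c_1\ldots\in\Lambda$, put $y_t=J(c_tc_{t+1}\ldots)$. Let $\mu_\alpha$ place a unit mass at $(c_t,y_{t+1})$ for each $t$ in one period.

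Suppose alternative (ii) of Lemma 2 holds for these measures. Then $\mu^+$ and $\mu^-$ describe two disjoint unions of cycles. The label-preserving bijection identifies them with permutations $\sigma,\tau$ of one labeled set, with

$$V_\sigma(\sigma i)-V_\tau(\tau i)\ge2\delta\quad\text{for all }i.$$

By (A), $V_\sigma(i)-V_\tau(i)\le V_\sigma(\sigma i)-V_\tau(\tau i)$. The two sides have the same sum over $i$, so equality holds for each $i$. This gives $\Delta(J)\ge2\delta$, a contradiction. Therefore some drift $e$ satisfies (4).

*Step 4: the backup.* By (A), the map $J(\alpha)\mapsto J(c\alpha)$ is well defined, nondecreasing and 1-Lipschitz on the range of $J$. Extend it to $G_c:\mathbb R\to\mathbb R$ with the same properties, and set

$$g_c(v)=G_c\big(v+\lambda e_c(v)\big). \tag{6}$$

For small $\lambda>0$, this is nondecreasing with Lipschitz constant $1-\lambda\kappa$.

Fix $\alpha\in\Lambda$ and put $v_t=J_g(c_tc_{t+1}\ldots)$. If $v_t-y_t\ge\delta$ throughout the period, then

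$$v_t-y_t\le v_{t+1}-y_{t+1}+\lambda e_{c_t}(v_{t+1})\le v_{t+1}-y_{t+1}+\lambda e_{c_t}(y_{t+1}+\delta).$$

Summing over the period contradicts (4). So $v_t<y_t+\delta$ for some $t<N$.

If $v_{t+1}\le y_{t+1}+s$ with $s\ge0$, monotonicity gives

$$v_t\le g_{c_t}(y_{t+1}+s)\le y_t+s+\lambda|e_{c_t}(y_{t+1})|.$$

Propagating backward yields $v_0\le y_0+\delta+O(\lambda)$, uniformly over the finite set $\Lambda$. The lower bound is symmetric.

*Step 5: annealing.* Take increasing finite sets $C_k\subseteq C$ with dense union, and nearest-point maps $\pi_k:C\to C_k$. Apply Steps 3 and 4 to all lassos over $C_k$ of size at most $k$, with $\delta=\Delta(J)/2+1/k$ and $\lambda$ so small that the error is at most $\delta+1/k$. Let $g^k_c$ be the resulting map for the label $\pi_k(c)$.

For each fixed lasso, $J(\pi_k\alpha)\to J(\alpha)$, so $\limsup_k|J_{g^k}(\alpha)-J(\alpha)|\le\Delta(J)/2$. Lemma 1 gives the upper bound in (5) and the remaining claims. □

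## IV. Results

We now make Theorem 1 explicit for the main classes of objectives in control and learning.

### A. Long-run objectives

Call $J$ *long-run* if $J(c\alpha)=J(\alpha)$ always. Such an objective satisfies (A), but its undiscounted Bellman equation is solved by every constant function.

A function $F$ of label distributions, extended to nonzero measures by normalization, satisfies *betweenness* if

$$\min\{F(\nu),F(\nu')\}\le F(\nu+\nu')\le\max\{F(\nu),F(\nu')\}.$$

This is a weak form of the axiom of Dekel [18] and Chew [19], with no continuity assumed. The domain may be the integer-valued measures, or all measures on a finite set.

**Lemma 3.** *(Betweenness excludes rewiring) Let $F$ satisfy betweenness. Let $\mu^+$ and $\mu^-$ be nonzero finite sums of terms, each a label measure $\nu$ placed at level $F(\nu)$. No label-preserving coupling of $\mu^+$ and $\mu^-$ has $y>y'$ throughout.*

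*Proof:* Suppose one does. Let $\theta_1>\dots>\theta_m$ be the levels of $\mu^-$, and put $\theta_0=\infty$. Let $Z_i$ be the label marginal of $\mu^+$ on $\{y>\theta_i\}$ minus that of $\mu^-$ on $\{y\ge\theta_i\}$. The coupling gives $Z_i\ge0$ and $Z_0=Z_m=0$. Moreover,

$$Z_i+T_i=Z_{i-1}+S_i,$$

where $T_i\ne0$ is the part of $\mu^-$ at level $\theta_i$, and $S_i$ is the part of $\mu^+$ at levels in $(\theta_i,\theta_{i-1}]$.

We claim that $Z_i\ne0$ and $F(Z_i)>\theta_i$ for $i\ge1$. By induction, the right side above is a nonzero sum of measures with $F>\theta_i$, so it has $F>\theta_i$. Since $F(T_i)=\theta_i$, betweenness proves the claim. This contradicts $Z_m=0$. □

**Theorem 2.** *(Long-run objectives) A long-run objective is discountable if and only if $J(pq^\omega)=F(\nu_q)$, where $\nu_q$ is the empirical distribution of $q$ and $F$ satisfies betweenness.*

*Proof:* Assume (B). Periods with the same frequencies have powers with the same letter counts, so their values agree. This defines $F$. Comparing the single cycle $qq'$ with the two separate cycles $q$ and $q'$ gives betweenness. Conversely, a violation of (B) would contradict Lemma 3. □

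Thus every quantile and expectile of the long-run reward distribution can be learned with one scalar critic. The conditional value at risk cannot. The mean of the worst half is $0$ for a point mass at $0$, and also for the distribution with masses $\frac14,\frac34$ at $-1,1$, but it is $-\frac14$ for their even mixture. The same division appears in the theory of elicitable statistics [20].

Optimal feedback strategies are not enough for discountability. Kozachinskiy [21] constructs a long-run winning condition for which both players have them on every finite game, yet two periods with equal letter counts have different outcomes. By Theorem 2, it is not discountable.

### B. Level-set objectives

Let $C=[-1,1]^n$ hold $n$ independently varying margins, and let $\Sigma$ be the set of subsets of $\{1,\dots,n\}$. Thresholding a label gives the *letter* $[c]_\theta=\{i:c^{(i)}\ge\theta\}$. A *specification* is a nonempty proper set $W\subset\Sigma^\omega$ of *winning* sequences, closed under enlarging letters. Its *level-set objective* is

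$$J_W(\alpha)=\sup\{\theta:[\alpha]_\theta\in W\}\in[-1,1].$$

It is 1-Lipschitz under uniform perturbations of the labels. This class includes safety, reach-avoid, and the robustness value of temporal logic formulas, with one margin for each literal. We do not assume that $W$ is regular.

*1) Classification:*

**Theorem 3.** *(Level-set objectives) $J_W$ is discountable if and only if $\Sigma$ splits into failure letters $\mathcal F$, target letters $\mathcal T$ and neutral letters $\mathcal N$ such that:*

*(a) a lasso containing a non-neutral letter wins exactly when the first such letter is in $\mathcal T$;*

*(b) the outcome of an all-neutral lasso depends only on the letter frequencies of its period, and the winning and losing frequency vectors are each closed under rational mixtures.*

*Proof:* Encode letters as labels in $\{-1,1\}^n$, so that $J_W=1$ on winning lassos and $-1$ on losing ones. By (A), prefixing a letter acts on $\{-1,1\}$ as a nondecreasing map. That map is the constant $-1$, the constant $1$, or the identity. This defines $\mathcal F,\mathcal T,\mathcal N$ and proves (a). On neutral letters the objective is long-run, so Theorem 2 gives (b). The converse is part of Theorem 4 below. □

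Reach-avoid-stay, recurrence and parity conditions qualify. So does "never collide, and keep a comfort margin at least 99% of the time." The task "reach the target and stay safe forever" does not, which explains the state augmentation in [4].

Giving up convergence of the values does not enlarge the class.

**Proposition 1.** *(Policies only) Conditions (a) and (b) remain necessary if we only ask for nondecreasing backups whose greedy policies are all optimal, for large $k$, on each finite system.*

*Proof:* Write $J=J_W$. A single choice between two lassos shows that $J(\alpha)>J(\beta)$ implies $J_{g^k}(\alpha)>J_{g^k}(\beta)$ for large $k$. Then $J_{g^k}(c\alpha)\ge J_{g^k}(c\beta)$, which excludes $J(c\alpha)<J(c\beta)$.

Encode letters by margins $\pm\frac12$. Raising all margins of $\alpha$ by $s$ and letting $s\downarrow0$ extends the last conclusion to $J(\alpha)=J(\beta)$. Since $J$ is two-valued on these labels, (A) holds there. A violation of (B) would give $V_\sigma(\sigma i)>V_\tau(\tau i)$ for all $i$. The same inequalities would hold for $\hat V$ at large $k$, contradicting (3). The necessity argument for Theorem 3 now applies. □

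*2) A universal equation:* Assume (a) and (b). Prefixing a neutral letter never changes the outcome, so $\mathcal F$ and $\mathcal T$ are exactly the letters that decide it. Hence $\mathcal F$ is closed downward and $\mathcal T$ upward. Define the safety and target margins

$$l(c)=\sup\{\theta:[c]_\theta\notin\mathcal F\},\qquad r(c)=\sup\{\theta:[c]_\theta\in\mathcal T\},$$

with suprema over $[-1,1]$ and $\sup\emptyset=-1$. Both are 1-Lipschitz, and $r\le l$. If $\mathcal N$ is empty, the constant backup $g_c=l(c)$ is exact, so assume it is nonempty.

An *$N$-weighting* is a function $w:\mathcal N\to\mathbb R$ whose mean is at least $1$ on every winning neutral period of length at most $N$, and at most $-1$ on every losing one. Such a function exists. The two finite sets of frequency vectors have disjoint convex hulls, since an intersection would contain a rational mixture of each, contradicting (b). They can therefore be strictly separated. Let $K_N\ge1$ be the least value of $\max|w|$.

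Take an optimal $w$, and replace it by

$$S\mapsto\min\{w(S'):S\subseteq S'\in\mathcal N\},\qquad S\in\Sigma,$$

with $\min\emptyset=K_N$. The new function is nondecreasing in $S$ and bounded by $K_N$. It is still an $N$-weighting: means of losing periods can only fall, and the new mean of a winning period is the old mean of an enlarged period, which also wins.

For an accuracy $\delta$, define

$$g_c(v)=\min\Big\{l(c),\ \max\big\{r(c),\ \gamma v+(1-\gamma)h_c(v)\big\}\Big\},\qquad h_c(v)=\frac1\delta\int_{v-\delta/2}^{v+\delta/2}w([c]_\theta)\,d\theta. \tag{7}$$

The running reward $h_c(v)$ scores the predicates that hold *at the level of the successor's value*. This lets one scalar serve all thresholds at once.

**Theorem 4.** *(Optimal horizon) Assume (a) and (b), $N\ge2$ and $0<\delta\le\frac12$. With effective horizon $4NK_N/\delta$, the backup (7) has error at most $\delta$ on every system with at most $N$ states. Every backup with this guarantee has effective horizon at least $NK_N/(8\delta)$.*

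*Proof:* For the upper bound, $h_c$ has slopes in $[-2K_N/\delta,0]$, so (7) is nondecreasing and $\gamma$-Lipschitz. Its values lie in $[-1,1]$, where $(1-\gamma)|h_c(v)-v|\le\delta/(2N)$.

Take a lasso $\alpha$ of size at most $N$, with discounted suffix values $v_t$. Let $J_W(\alpha)<\theta\le1$, so that $[\alpha]_\theta$ loses. Whenever $[c_t]_\theta$ is neutral, $r(c_t)\le\theta$, and hence

$$v_t\le\max\{\theta,\ v_{t+1}+\delta/(2N)\}. \tag{8}$$

If $[\alpha]_\theta$ has a non-neutral letter, the first is a failure letter at a time $t<N$, and $v_t\le l(c_t)\le\theta$. Otherwise its period is neutral and losing. If $v_t>\theta+\delta/2$ throughout that period, then

$$v_t\le\gamma v_{t+1}+(1-\gamma)w([c_t]_\theta).$$

Averaging makes the mean of $v_t$ at most $-1$, which is impossible. In both cases, some $t<N$ preceded only by neutral letters has $v_t\le\theta+\delta/2$. By (8), $v_0\le\theta+\delta$.

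Thus $J_g(\alpha)\le J_W(\alpha)+\delta$, which is also trivially true when $J_W(\alpha)=1$. Since $r\le l$, the reverse bound is symmetric. Letting $N\to\infty$ and $\delta\to0$, Lemma 1 shows that $J_W$ is discountable and has feedback saddle points. Both $V$ and $V_g$ are therefore max-min values over feedback pairs, so the lasso estimate gives $\|V_g-V\|_\infty\le\delta$.

For the lower bound, take any backup with this guarantee, and use labels in $\{-1,1\}^n$. Its displacements $\psi_S$ have slopes at most $-(1-\gamma)$. For neutral $S$, the lassos $S^j\emptyset^\omega$ with $0\le j<N$ all lose, so their discounted values $z_j$ lie within $\delta$ of $-1$. Since $z_{j+1}-z_j=\psi_S(z_j)\ge\psi_S(0)$, we get $(N-1)\psi_S(0)\le2\delta$. Replacing $\emptyset$ by the full letter gives the opposite bound, so

$$|\psi_S(0)|\le 2\delta/(N-1).$$

On a winning neutral cycle of length at most $N$, every discounted value $v_t$ is at least $\frac12$. Therefore

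$$0=\sum_t\psi_{S_t}(v_{t+1})\le\sum_t\Big(\psi_{S_t}(0)-\frac{1-\gamma}{2}\Big).$$

Losing cycles give the symmetric inequality. Hence $2\psi_S(0)/(1-\gamma)$ is an $N$-weighting, and $K_N\le4\delta/((N-1)(1-\gamma))$. □

For safety and reach-avoid, $K_N=1$. In the safety case, (7) is the backup of [2]. Equation (1) lies between that backup and the undiscounted one, so it too has optimal order. For "always safe, and eventually always in the target," one excursion must outweigh $N-1$ good steps. This gives $K_N=2N-1$ and a horizon of order $N^2/\delta$.

*3) Continuous state spaces:* A *compact system* has compact metric spaces $X,U$, continuous dynamics $f(x,u)$ and continuous margins $c(x)$. Its value is $V(x)=\sup_{\mathbf u}J_W$, over all input sequences. Here we require $\sup_c|g_c(0)|<\infty$ and solve (2), with suprema, among bounded functions.

**Theorem 5.** *(Two equations remain) Some sequence of backups converges pointwise to the value on every compact system if and only if (a) holds for all sequences, and the all-neutral sequences either all win or all lose.*

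The first case is safety, with an optional target that ends the obligation. The second is reach-avoid. Sufficiency is essentially contained in [1–3]; the new assertion is that there is no third case.

*Proof:* For necessity, take the shift on $\Sigma^\omega$ with labels in $\{-1,1\}^n$. As in Step 1, the outcome of $S\alpha$ depends on $\alpha$ only through its outcome. Upward closure of $W$ makes this dependence nondecreasing, giving (a) for all sequences.

On the compact space $\mathcal N^\omega$, the two-valued function $J_W$ is a pointwise limit of the continuous functions $J_{g^k}$. By Baire's theorem it has a point of continuity, so it is constant on a cylinder. Neutral prefixes do not affect it, so it is constant on $\mathcal N^\omega$.

For sufficiency, suppose all-neutral sequences win, and use (7) with $h\equiv1$. If $-1\le\theta<J_W(\alpha)$, then $[\alpha]_\theta$ stays neutral forever or until a target letter. Iterating from terminal value $1$ gives $J_g(\alpha)\ge\theta$. If $J_W(\alpha)<\theta\le1$, a failure letter occurs first, at some time $T$, and $J_g(\alpha)\le\theta+2T(1-\gamma)$.

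Thus $J_g$ decreases to $J_W$ as $\gamma\uparrow1$. It is continuous on the compact space of input sequences, so this limit commutes with maximization. If all-neutral sequences lose, use $h\equiv-1$. The limit is then increasing and commutes with suprema. □

The shift embeds in a smooth interval map, so this obstruction already occurs in one dimension. For temporal logic specifications, almost any disturbance radius removes it. Let $V^\varepsilon$ be the control's guaranteed value, over all strategies, when a disturbance may replace $f(x,u)$ by any state within distance $\varepsilon$. Let $V_k^\varepsilon$ be the corresponding fixed point of (7), with $N=k$ and $\delta=1/k$.

**Proposition 2.** *(Disturbed systems) Let $W$ be ω-regular and satisfy (a) and (b). For every compact system and state $x$, we have $V_k^\varepsilon(x)\to V^\varepsilon(x)$ for all but countably many $\varepsilon>0$.*

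The proof is in the Appendix.

### C. Stochastic dynamics

Let $C$ be finite and $J$ a bounded Borel function on $C^\omega$. In a finite Markov decision process, the label and successor $(c,x^+)$ are random, and Q-learning solves

$$V_g(x)=\max_u\mathbb E\big[g_c(V_g(x^+))\big].$$

Call $J$ *stochastically discountable* if some sequence of backups converges, on every such process, to $\sup\mathbb E[J]$ over finite-memory policies.

**Theorem 6.** *(Stochastic classification) $J$ is stochastically discountable if and only if there are*

- *a set $C_0\subseteq C$, on which we put $\gamma_c=1$ and $\rho_c=0$,*
- *discounts $\gamma_c\in[0,1)$ and rewards $\rho_c$ for $c\notin C_0$, and*
- *a bounded function $F$ on distributions over $C_0$ satisfying betweenness,*

*such that, in every finite labeled Markov chain,*

$$\mathbb E[J]=\mathbb E\Big[\sum_{t\ge0}\Gamma_t\rho_{c_t}+\Gamma_\infty F(\nu)\Big],\qquad\Gamma_t=\prod_{s<t}\gamma_{c_s}. \tag{9}$$

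*Here $\nu$ is the limiting label frequency, and the last term is zero when $\Gamma_\infty=0$.*

The proof is in the Appendix. The first term is the form obtained under continuity or expected-utility axioms in [13, 22]. The second term is exactly what annealing adds.

The usual max and min backups are known to fail under noise [10, 23]. In fact, no backup recovers the expected minimum margin, even when margins depend only on the state. Let a state of margin $0$ lead to a state of margin $1$, which leads with equal probabilities to absorbing states of margins $\pm1$. The first state has value $-\frac12$ and successor value $0$. An absorbing state of margin $0$ has the same label and successor value, but value $0$. Every backup therefore has error at least $\frac18$ on this system.

## V. Conclusion

### A. Summary

An objective can be recovered by annealing a contractive Bellman equation exactly when it has a monotone nonexpansive recursion and admits no free rewiring. Whenever any backup works, one of the form (6) does: the undiscounted recursion with a small decreasing drift.

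### B. Implications for Hamilton-Jacobi safety analysis

Among level-set objectives, the safety-type and reach-avoid equations exhaust what can be annealed on all compact systems. On finite systems, equation (7) covers every discountable specification, with optimal horizon up to a constant. For ω-regular specifications it also converges on compact systems, at all but countably many disturbance radii.

### C. Implications for reinforcement learning

A scalar critic can optimize nonlinear long-run criteria, including quantiles and expectiles, in both adversarial and stochastic environments. A single pair of cycle collections suffices to prove that a proposed criterion has no such critic.

### D. Limitations and future work

The general construction solves a linear program that may have exponentially many constraints. We give no guarantee for neural approximation, or for a schedule that changes the backup during learning. Asymptotic convergence also does not give an all-time safety certificate at a fixed discount [14]. Extending Theorem 1 to a fixed number of coupled value functions remains open.

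## Appendix

*Proof of Proposition 2:* We bracket the system by a finite one, as in robust abstraction [24]. First, $\|c-c'\|_\infty\le s$ implies $[c']_{\theta+s}\subseteq[c]_\theta$, so (7) satisfies $g_{c'}(v+s)\le g_c(v)+s$. Hence each $J_{g^k}$, like $J_W$, is 1-Lipschitz in the labels. Unrolling the Bellman equation identifies $V_k^\varepsilon$ with the game value of $J_{g^k}$.

Fix $\varepsilon_1<\varepsilon_2$ and $\eta>0$. Choose finite nets $X'\ni x$ and $U'$. Form a finite system whose successors of $(z,u)$ are the points of $X'$ within $(\varepsilon_1+\varepsilon_2)/2$ of $f(z,u)$. For fine enough nets, uniform continuity gives two simulations.

- A strategy for radius $\varepsilon_2$ can be played in the finite system by rounding its inputs.
- A strategy for the finite system can be played at radius $\varepsilon_1$ by rounding the observed states, which changes labels by at most $\eta$.

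For every 1-Lipschitz payoff, the values at $x$ therefore satisfy

$$\mathrm{val}^{\varepsilon_2}\le\mathrm{val}^{\rm fin}\le\mathrm{val}^{\varepsilon_1}+\eta.$$

Finite games with ω-regular winning conditions are determined with finite memory [25]. Applied at each threshold, this shows that $\mathrm{val}^{\rm fin}(J_W)$ is the value of Section II. By Theorem 4, it is the limit of $\mathrm{val}^{\rm fin}(J_{g^k})$. Letting $\eta\to0$ gives

$$\limsup_kV_k^{\varepsilon_2}(x)\le V^{\varepsilon_1}(x),\qquad\liminf_kV_k^{\varepsilon_1}(x)\ge V^{\varepsilon_2}(x).$$

Convergence follows at every positive continuity point of the monotone function $\varepsilon\mapsto V^\varepsilon(x)$. □

*Proof of Theorem 6:* Given $C_0,\gamma_c,\rho_c$ as in the statement, call a recurrent class *neutral* if it emits only labels in $C_0$. In a finite chain, a solution of

$$L(x)=\mathbb E[\rho_c+\gamma_cL(x^+)] \tag{10}$$

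is constant on each neutral class, and is determined by those constants. Indeed, the difference $H$ of two solutions with the same constants satisfies $H(x)=\mathbb E[\Gamma_tH(x_t)]\to0$, because almost surely the chain enters a neutral class or $\Gamma_t\to0$. The right side of (9) is the solution with constants $F(\nu)$.

We also use the stationary form of the conservation law. On any recurrent class,

$$\mathbb E_{\rm stat}\big[\psi_c(V_g(x^+))\big]=0. \tag{11}$$

*Necessity.* The values $\mathbb E[J]$ of finite chains form a bounded interval, since initial transitions can be mixed. By the argument of Step 1, prefixing $c$ acts on this interval as a nondecreasing 1-Lipschitz map. Linearity of expectation makes it affine, say $v\mapsto\rho_c+\gamma_cv$ with $\gamma_c\in[0,1]$. If the interval is a point, take $\gamma_c=0$. Boundedness forces $\rho_c=0$ when $\gamma_c=1$. This defines $C_0$, and conditioning on the first transition shows that $\mathbb E[J]$ solves (10).

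Suppose a mixture of neutral classes with values above $\theta$ has the same stationary label law $\nu$ as a mixture with values below $\theta$. For large $k$, applying (11) to the first gives $\sum_c\nu_c\psi_c^k(\theta)>0$. Applying it to the second gives the opposite strict inequality, a contradiction. Thus the value of a neutral class is a function $F$ of its label law, and $F$ satisfies betweenness. Every law occurs in a one-state chain. Uniqueness in (10) gives (9).

*Sufficiency.* We first note that if a polytope $P$ is partitioned into two convex sets, each is the convex hull of a countable set. This is clear if one is empty. Otherwise, separate them weakly by an affine function $a$ that is not identically zero on $P$. The part on the nonnegative side is the union of the polytopes $P\cap\{a\ge1/j\}$, $j\ge1$, and of its intersection with $\{a=0\}$. Induction on dimension handles that intersection.

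Apply this fact to $\{F>\theta\}$ and $\{F<\theta\}$ for all rational $\theta$. List the resulting generators as $\nu_1,\nu_2,\dots$, placing the vertices of the simplex first. Apply Lemma 2 with $\delta=1/k$ to $\nu_1,\dots,\nu_k$, each placed at level $F(\nu_j)$. Lemma 3 excludes alternative (ii), so we obtain a drift $e^k$. Taking finite convex combinations of generators shows that, for every $\nu$ and every rational $\theta\ne F(\nu)$,

$$\operatorname{sign}\sum_c\nu_ce_c^k(\theta)=\operatorname{sign}\big(F(\nu)-\theta\big)\quad\text{for large }k. \tag{12}$$

Choose $R\ge\sup|F|+1$ with $R\ge|\rho_c|/(1-\gamma_c)$ for $c\notin C_0$. Set $g_c^k(v)=\rho_c+\gamma_cv$ outside $C_0$, and $g_c^k(v)=v+\lambda_ke_c^k(v)$ on $C_0$. Take $\lambda_k>0$ so small that these maps are nondecreasing and $\lambda_k|e_c^k|\le1/k$ on $[-R,R]$. For $k\ge|C_0|$, the inequalities (4) at the vertices make this interval invariant.

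On any chain, $V_{g^k}$ is therefore bounded, and each limit point $L$ solves (10). If $L<F(\nu)$ on a neutral class, choose a rational $\theta$ between them. Along the subsequence, (11) and (12) eventually give

$$0=\mathbb E_{\rm stat}\big[e_c^k(V_{g^k}(x^+))\big]\ge\sum_c\nu_ce_c^k(\theta)>0,$$

a contradiction. The case $L>F(\nu)$ is symmetric. Hence $V_{g^k}\to\mathbb E[J]$ on every finite chain.

In a decision process, monotonicity makes $V_{g^k}$ at least the discounted value of every finite-memory policy, with equality for a greedy feedback policy. There are finitely many feedback policies, so passing to the limit completes the proof. □
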